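# Polynomial-Time Equilibria in the Adversarial Graph Traversal Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial graph traversal with two-sided incomplete information, in which an agent with a private goal crosses a graph whose edge costs are changed by an adversary with private capabilities. Rostobaya, Berneburg and Shishika proved that a double oracle algorithm reaches an $\epsilon$-Nash equilibrium of this game after finitely many iterations. We strengthen finite time to polynomial time. For any fixed number of types, a different algorithm computes an $\epsilon$-Nash equilibrium in time polynomial in the input length and $D/\epsilon$, where $D$ is the worst-case shortest-path cost. The main step is a polynomial horizon bound that does not involve the smallest edge cost. Finally, we show that the double oracle algorithm can need a doubly exponential game tree, that the horizon must grow at least linearly in $D/\epsilon$, and that approximation is NP-hard when either player has an unbounded number of types.

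## I. Introduction

In a shortest path game with complete information and alternating moves, the traveler never needs to return to a state. Private information changes this. A detour may provoke a reaction that reveals something about the opponent, so a state can be worth visiting many times under different beliefs. The size of the graph then no longer bounds the length of optimal play.

The Adversarial Graph Traversal (AGT) game of Rostobaya, Berneburg and Shishika [1] has this feature. Their main result [1, Theorem 1] is that the Extensive-Form Double Oracle (XDO) algorithm [2], with suitable default strategies, finds an $\epsilon$-Nash equilibrium ($\epsilon$-NE) in finitely many iterations. The proof considers all histories up to a depth inversely proportional to the smallest edge cost. We show in Section V that the tree built by the algorithm can be doubly exponential in the input length.

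Other available methods do not give a polynomial bound either. Linear programs for Bayesian games grow exponentially with the horizon [3], [4]. Heuristic search value iteration relies on discounting [5], or on one-sided information and a positive cost at every step [6]. Set-valued iteration for multi-objective games [7] needs neither assumption, but the approximation scheme of [8] leaves its convergence rate open. Hidden restrictions on an opponent's edges are studied for parity objectives in [9], and the recent polynomial-time algorithm of [10] concerns games with an observed state.

To obtain a polynomial bound, we show that private information cannot make long play worth much. At equilibrium, beliefs and conditional costs form a bi-martingale in the sense of Aumann and Hart [11]. Its values at a given state are approximately cyclically monotone, and we prove that such a process makes few loops. The proof gains a fixed factor at each scale, an idea borrowed from hole-filling in elliptic regularity [12]. The truncated game is then solved with known tools: belief splitting [13], the vector payoffs of dual games [14], [4], and a discretized form of the set recursion in [7].

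This paper contributes: (i) a horizon bound that, for a fixed number of types, is polynomial and independent of the smallest edge cost; (ii) a fully polynomial additive approximation scheme that produces equilibrium strategies for both players; (iii) NP-hardness when the number of types is unbounded; and (iv) lower bounds on the size of the XDO tree and on the horizon.

## II. Problem Formulation

We use the model of [1], extended to allow edges of zero cost.

*Notation.* We write $[N]=\{1,\dots,N\}$, $\Delta(\cdot)$ for the probability simplex, and $\mathbf 1$ for the all-ones vector. For vectors, $|\cdot|$ is the Euclidean norm and inequalities are coordinatewise. The players are Blue ($\mathsf b$) and Red ($\mathsf r$), and $-i$ is the opponent of $i$.

### A. Incomplete-information Game

A directed graph on nodes $[N]$ carries nonnegative weight functions $w^1,\dots,w^K$, which define terrain graphs $G^1,\dots,G^K$. A state is a pair $S=(p,G^k)$, and $\mathcal S$ is the set of the $NK$ states.

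Nature draws independent private types $\theta\in\Theta^{\mathsf b}$ and $\phi\in\Theta^{\mathsf r}$ from priors $\rho^{\mathsf b}$ and $\rho^{\mathsf r}$. We set $n=|\Theta^{\mathsf b}|+|\Theta^{\mathsf r}|$. Blue's type fixes a goal set $\mathcal F(\theta)$, reachable from every node. Red's type fixes a directed action graph on $[K]$ with a self-loop at every node.

Play starts at $S_0$. In each round, Blue traverses an edge $(p,p')$ and pays $w^k(p,p')$, after which Red moves $k$ along an edge of its action graph. All actions are public. Play ends when Blue enters its goal set. An endless play costs $+\infty$, which is automatic for the positive weights of [1]. Blue minimizes and Red maximizes the expected total cost $J(\gamma^{\mathsf r},\gamma^{\mathsf b})$. Numerical inputs are rationals written in binary.

**Definition 1.** A strategy profile is an *$\epsilon$-NE* if no player gains more than $\epsilon$ by a unilateral deviation.

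### B. Default Strategies

Let $\bar d_\theta(p)$ be the distance from $p$ to $\mathcal F(\theta)$ under the weights $\max_k w^k$. Blue's default strategy follows a simple path attaining this distance, so it costs at most $\bar d_\theta(p)$. Red's default strategy in [1] keeps the current terrain graph.

Let $D=\max_{p,\theta}\bar d_\theta(p)$, which is the constant $\bar d_{\max}$ of [1]. The case $D=0$ is trivial. Except where $D$ is written explicitly, we scale costs so that $D=1$ and take $0<\epsilon\le1$.

## III. Solution Method

We first truncate the game, then solve the truncation using tables indexed by states rather than histories. Finally, we extend the resulting strategies to the full game.

### A. Truncated Game

For $\delta\ge0$, define a finite game $\mathsf G_H^\delta$ as follows. At each of its turns, Blue either *stops* and pays $\bar d_\theta(p)$, or traverses an edge and pays $\min\{w^k(p,p'),1\}+\delta$. Blue must stop after $H$ moves, and only stopping ends the game. Red moves as before.

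Let $v_H^\delta(S,x,y)\in[0,1]$ be the value from state $S$ when Blue's and Red's types have priors $x$ and $y$. It is nonincreasing in $H$ and nondecreasing in $\delta$. Put $v^\delta=\inf_H v_H^\delta$. The surcharge $\delta$ is used only in the analysis, and we omit it when it is zero.

Let $m$ be the least positive integer with $2^m\ge 2^{14}nm^2$, and define

$$
\eta=2^{-m},\qquad \alpha=\frac{\eta}{4},\qquad R=n|\mathcal S|,\qquad
H(\epsilon)=\left\lceil\Big(\frac{200R^5}{\alpha\epsilon}\Big)^{4/\alpha}\right\rceil. \tag{1}
$$

Note that $1/\alpha=O(n\log^2 n)$.

### B. Promise Tables

Fix a player $i$, whose utility is the cost if $i=\mathsf r$ and minus the cost if $i=\mathsf b$. A *position* $s$ of $\mathsf G_H$ records the state, the player to act, and the number of moves left. Action $j$ gives immediate utility $u_j$ and leads to position $s_j$. Stopping leads to a terminal position $s$ with utility $u_s(\theta^i,\theta^{-i})$. Total utilities lie in $[-M,M]$, where $M=H+1$.

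A *promise* is a pair $(\mu,z)\in\Delta(\Theta^i)\times\mathbb R^{\Theta^{-i}}$. It is *valid* at $s$ if player $i$, with its type drawn from $\mu$, has one strategy that earns at least $z(\theta^{-i})$ in expectation against every type $\theta^{-i}$ and every opposing strategy. By the minimax theorem, Red's promise is valid at the start of $\mathsf G_H$ from $S$ if and only if

$$
x\cdot z\le v_H(S,x,\mu)\qquad\text{for all }x\in\Delta(\Theta^{\mathsf b}). \tag{2}
$$

For accuracy $\epsilon$, let $q=\lceil 6nM^2/\epsilon\rceil$. A *grid promise* has all coordinates in $\frac1q\mathbb Z$ and satisfies $\|z\|_\infty\le M+1$. Working backwards, we place a grid promise $(\mu,z)$ in the table $\mathcal P_s$ if it passes the appropriate test.

1. *Terminal position.* For every $\theta^{-i}$, we have $z(\theta^{-i})\le\sum_{\theta^i}\mu(\theta^i)u_s(\theta^i,\theta^{-i})$.

2. *Player $i$ acts.* There are convex weights $\lambda_\ell$, actions $j_\ell$ and entries $(\mu_\ell,z_\ell)\in\mathcal P_{s_{j_\ell}}$, with $j_\ell$ available to every type in the support of $\mu_\ell$, such that
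$$
\sum_\ell\lambda_\ell\mu_\ell=\mu,\qquad \sum_\ell\lambda_\ell(u_{j_\ell}\mathbf 1+z_\ell)\ge z.
$$

3. *The opponent acts.* For each action $j$, some $(\mu,z_j)\in\mathcal P_{s_j}$ satisfies $u_j+z_j(\theta^{-i})\ge z(\theta^{-i})$ for every type $\theta^{-i}$ to which $j$ is available.

To *draw* from a convex combination of entries with mean belief $\mu$, type $\theta^i$ selects index $\ell$ with probability $\lambda_\ell\mu_\ell(\theta^i)/\mu(\theta^i)$.

The tables define a *controller* whose memory is the current entry. At its own turn, it draws from the combination in test 2, plays $j_\ell$, and adopts $(\mu_\ell,z_\ell)$. After an opposing action $j$, it adopts the entry in test 3.

### C. Strategies for the Full Game

Blue can finish with its default strategy. Red cannot safely do so, because Blue may wait on cheap edges until Red's tables run out. Red therefore plays in epochs of increasing accuracy.

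**Algorithm 1: Solve AGT Game**

1. Set $\epsilon_e=2^{-e-3}\epsilon$ and $H_e=H(\epsilon_e)$ for $e\ge0$.
2. Build Blue's tables for $\mathsf G_{H_0}$ and Red's tables for $\mathsf G_{2H_0}$, both with accuracy $\epsilon_0$.
3. For each player $i$, maximize $\rho^{-i}\cdot z$ over convex combinations $(\rho^i,z)$ of entries at the initial position. Draw from the maximizer.
4. Blue runs its controller until it selects either stopping or an edge of weight above $1$. Blue then follows its default strategy instead.
5. In epoch $e=0,1,\dots$, Red runs its controller for $H_e$ rounds, ending with an entry $(\mu,z)$. It then builds tables for $\mathsf G_{2H_{e+1}}$ from the current state, with accuracy $\epsilon_{e+1}$. It draws from a convex combination $(\mu,z')$ of their initial entries with $z'\ge z-(\epsilon_e+\epsilon_{e+1})\mathbf 1$.

## IV. Theoretical Results

We first bound the error and the cost of the tables. We then prove the horizon bound, which also shows that step 5 is always feasible. These results combine into the polynomial-time guarantee.

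### A. Bounded Computation per Table

**Proposition 1.** *The tables for $\mathsf G_H$ with accuracy $\epsilon$ have the following properties.*

*(a) Against any type $\theta^{-i}$ and any opposing strategy, the controller's accumulated utility plus the current $z(\theta^{-i})$ is a submartingale. In particular, every entry is valid.*

*(b) If $(\mu,z)$ is valid at $s$, some convex combination $(\mu,z')$ of entries of $\mathcal P_s$ satisfies $z'\ge z-\epsilon\mathbf 1$.*

*(c) The tables are computed in time $(nH/\epsilon)^{O(n)}$ times a polynomial in the input length.*

*Proof.* See Appendix A.

The cost of solving the truncated game is thus polynomial in its horizon.

### B. Cost-independent Horizon

**Theorem 1.** *For every state $S$, all priors $x,y$, and every $H\ge H(\epsilon)$,*

$$
0\le v_H(S,x,y)-v(S,x,y)\le\epsilon .
$$

*In the original units, $(n|\mathcal S|D/\epsilon)^{O(n\log^2 n)}$ rounds suffice, however small the edge costs and prior probabilities are.*

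*Proof.* See Appendix B.

The result depends on transitions being deterministic. With chance moves, an exit requiring $N$ consecutive successful coin tosses would already force an exponential horizon.

### C. Polynomial Time Convergence

**Theorem 2.** *The AGT game has value $V=v(S_0,\rho^{\mathsf b},\rho^{\mathsf r})$. The strategies $\gamma^{\mathsf b*},\gamma^{\mathsf r*}$ of Algorithm 1 satisfy*

$$
J(\gamma^{\mathsf r},\gamma^{\mathsf b*})\le V+\epsilon/2,\qquad J(\gamma^{\mathsf r*},\gamma^{\mathsf b})\ge V-\epsilon/2
$$

*for all $\gamma^{\mathsf r},\gamma^{\mathsf b}$, and hence form an $\epsilon$-NE. In time*

$$
(n|\mathcal S|D/\epsilon)^{O(n^2\log^2 n)}\cdot\mathrm{poly}(\text{input length}), \tag{3}
$$

*the algorithm computes $V$ to within $\epsilon$, all of Blue's tables, and all tables that Red uses against $\gamma^{\mathsf b*}$. Against an arbitrary Blue strategy, Red's action probabilities in round $t$ are computable within the bound (3) with $D/\epsilon+t$ in place of $D/\epsilon$.*

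*Proof.* See Appendix C.

For fixed $n$, this replaces the finite-time guarantee of [1, Theorem 1] by a polynomial one. It also removes the requirement that weights be positive.

### D. Number of Types

**Proposition 2.** *If one player has a single type and the other player's number of types is part of the input, then approximating $V$ to within $D/20$ is NP-hard. This holds for either choice of player, even on acyclic terrain with positive weights.*

*Proof.* See Appendix D.

Unless $\mathrm P=\mathrm{NP}$, the bound (3) cannot be made polynomial in either number of types.

## V. Illustrative Examples

Two small games, both with $D=1$, show why XDO must be replaced and why the horizon must depend on $\epsilon$.

### A. Stalling Game: XDO Builds a Doubly Exponential Tree

Each player has one type. Fix $\ell\ge1$ and let $\omega=1/(2\ell+3)$. Nodes $1,2,3$ are pairwise joined in both directions by edges of weight $\omega$. Each node $p$ among them has an edge to the goal, of weight $1$ in $G^p$ and $\omega$ in the other two terrain graphs. Red may switch freely among the three graphs, and $S_0=(1,G^1)$. Red can always match Blue's node, and Blue can exit at once, so $V=1$.

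In a $\frac14$-NE, Red's strategy must guarantee at least $V-2\cdot\frac14=\frac12$. Take any of the $2^\ell$ walks of length $\ell$ in the triangle from node $1$. Consider Red's information set at the end of this walk, after it has matched Blue in all earlier rounds.

Suppose this information set is outside the restricted game of [1]. Red then plays its default there and fails to match. Blue can follow the walk and exit at Red's first failure, paying at most $(\ell+1)\omega<\frac12$.

The final restricted game must therefore contain at least $2^\ell$ information sets, although the input has $O(\log\ell)$ bits. The horizons and grids of Algorithm 1 do not depend on $\ell$.

### B. Probing Game: The Horizon Must Grow

Blue has one type, with goal $g$, and Red has two equally likely types $1,2$. Below, $i,j\in\{1,2\}$ and $j\ne i$. The nodes are $o,1,2,1',2',g$, and the edges are $o\to1$, $i\to j$, $i\to i'$, $i\to g$ and $i'\to g$. Play starts at $(o,G^0)$. Apart from staying, Red's type $i$ can only switch from $G^0$ to $G^i$.

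All weights are zero, except that $w^0(i,g)=1$, $w^i(j',g)=1$, and $w^i=\frac12$ on every edge leaving node $i$. Moving to $i'$ thus amounts to guessing that Red has type $i$.

*Long probing costs about $\frac12$.* Define Blue's strategy $\sigma_\ell$ on arrival at node $i$. If Red switches, Blue moves to $g$. Otherwise it goes through $i'$ to $g$ with probability $1/\ell$, and moves to $j$ and uses $\sigma_{\ell-1}$ with the remaining probability. By induction, $\sigma_\ell$ costs at most $\frac12$ against type $i$ and at most $\frac12(1+1/\ell)$ against type $j$. Hence $V\le\frac12$.

*Short probing costs more.* For $H\ge2$, let $\lambda=1-1/H$. When Blue arrives at node $i$, Red's type $j$ stays. Type $i$ stays with probability $\lambda$ if this is Blue's first move, and with probability $\lambda^2$ otherwise. When Blue arrives at $i'$, type $j$ switches.

Suppose Blue's $t$-th move ends at node $i$. After its reply, Red is still at $G^0$ with type $i$ with probability $\lambda^t/2$, and with type $j$ with probability $\lambda^{t-1}/2$.

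Stopping at $o$ costs $1$. Any other pure Blue strategy in $\mathsf G_H$, if Red keeps staying, stops or leaves $\{1,2\}$ after some $t\le H$ moves. It pays at least $\frac12$ if Red has switched by then, and pays $1$ against a type $j$ that has not. Since $\lambda^{H-1}\ge\frac13$,

$$
v_H\ge\tfrac12+\tfrac14\lambda^{H-1}(1-\lambda)\ge V+\frac1{12H}.
$$

Any cost-independent horizon is therefore $\Omega(1/\epsilon)$. By continuity of the finite-horizon values, the same conclusion holds for positive weights.

## VI. Conclusion

For a fixed number of types, the two-sided AGT game can be truncated at a polynomial horizon that is independent of the smallest edge cost, and an $\epsilon$-NE can be computed in polynomial time. The examples and the hardness result show that neither a logarithmic dependence of the horizon on $1/\epsilon$ nor, unless $\mathrm P=\mathrm{NP}$, a running time polynomial in the number of types is possible. The constants in (1) are very large, so the contribution is a complexity guarantee rather than a practical solver. The best exponent in Theorem 1 remains open.

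## Appendix

### A. Proof of Proposition 1

*(a)* Condition on the public history and the controller's past draws. By Bayes' rule and induction, the controller's type has the law $\mu$ of the current entry. Index $\ell$ therefore has conditional probability $\lambda_\ell$. Tests 2 and 3 give the submartingale property, and test 1 then gives validity.

*(b)* The polytope $\{\nu:\lfloor q\mu\rfloor\le\nu\le\lceil q\mu\rceil,\ \mathbf 1\cdot\nu=q\}$ has integer vertices. Hence any belief $\mu$ is a convex combination of grid beliefs $\mu'$ with support contained in that of $\mu$ and $\|\mu'-\mu\|_1\le n/q$. If $(\mu,z)$ is valid, the same strategy makes each $(\mu',z-\frac{nM}{q}\mathbf 1)$ valid. We call this step *rounding*.

Let $\kappa=(nM+1)/q$, so that $(2M+1)\kappa\le\epsilon\le1$. We prove the following by induction on $f\le2H+1$: if at most $f$ actions remain at $s$, the belief $\mu$ is on the grid, and $(\mu,z)$ is valid, then $\mathcal P_s$ has an entry $(\mu,z')$ with $z'\ge z-(f+1)\kappa\mathbf 1$.

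We may raise $z$ to the exact guarantee of a strategy, so that $\|z\|_\infty\le M$. Let $z'$ be $z-(f\kappa+nM/q)\mathbf 1$, rounded down to the grid. Then $(\mu,z')$ is a grid promise with the required lower bound, and it passes the relevant test:

- Test 1 is immediate.
- If player $i$ acts, the strategy has action probabilities $\lambda_j$, posteriors $\mu_j$ and continuation guarantees $z_j$, with $\mu=\sum_j\lambda_j\mu_j$ and $z=\sum_j\lambda_j(u_j\mathbf 1+z_j)$. Rounding and induction replace each $(\mu_j,z_j)$ by a convex combination of entries, losing at most $f\kappa+nM/q$. This gives test 2.
- If the opponent acts, the continuation guarantees satisfy $u_j+z_j(\theta^{-i})\ge z(\theta^{-i})$ whenever $j$ is available to $\theta^{-i}$. Induction applied to $(\mu,z_j)$ gives test 3.

One more rounding handles a general $\mu$. The total loss is at most $(2M+1)\kappa\le\epsilon$.

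*(c)* There are $O(|\mathcal S|H)$ positions and at most $(2q(M+1)+1)^n$ grid promises. Each test is a direct search or a linear program over the entries at successor positions. ∎

### B. Proof of Theorem 1

We first bound the number of loops of a bi-martingale. We then apply this bound to equilibrium play with surcharge $\delta>0$, and finally integrate over $\delta$.

#### 1) Loops of a bi-martingale

Consider a finite probability tree with martingales $a_t,b_t\in\mathbb R^n$, where $a$ changes only at even steps and $b$ only at odd steps. Pad the tree so that all leaves have the same depth. Some nodes are marked as *visits*, and some pairs of consecutive visits on a path are marked as *loops*. Assume the following.

**(L1)** For any three visits in the tree, not necessarily distinct or on one path, with values $(a,b),(a',b'),(a'',b'')$,

$$
(a'-a)\cdot(b''-b)\le(a'-a)\cdot(b'-b)+(a''-a)\cdot(b''-b)+1 .
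$$

**(L2)** For every loop and every invertible matrix $L$, the increments along the loop satisfy

$$
\sum_t\big(|L\Delta a_t|^2+|L^{-\top}\Delta b_t|^2\big)\ge1 .
$$

We pass to continuous time. Choose the branch at step $t$ as a function of the current node and the increment of a Brownian motion on $[t,t+1]$. Extend $a$ and $b$ by conditional expectation. Martingales of a Brownian filtration have continuous versions [15, Ch. V].

On each unit interval one of $a,b$ is constant, so their cross-variation vanishes. Given the past at an integer time, the law of the future depends only on the current node. Starting from a visit, let $Q^L$ denote the quadratic variation of $(La,L^{-\top}b)$ accumulated since that visit, summed over all coordinates.

**Lemma 1.** *Start from a visit, and let $r\ge1$. If a stopping time $\tau$ satisfies $\mathbb E Q^L_\tau\le r$ for some invertible $L$, then the expected number of loops starting before $\tau$ is at most $8r^{1-\alpha}$.*

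*Proof.* Let $U(r)$ be the supremum, over starting visits and invertible $L$, of the expected number of loops that start while $Q^L<r$. This function is nondecreasing.

*Step 1: two elementary bounds.* All loops counted by $U(r)$, except possibly the last, end before $Q^L$ reaches $r$. Stop the martingale at that time. Its squared increments over unit intervals have total expectation at most $r$, so (L2) gives

$$
U(r)\le r+1. \tag{4}
$$

Next, open a window at the starting visit. Open a new window at the first visit at which $Q^L$ has grown by at least $r$ since the previous opening, and continue in this way. At most $1+Q^L_\tau/r$ windows open before $\tau$. Conditionally on the past at its opening, each window contains the starts of at most $U(r)$ loops in expectation. Hence, for every $r>0$,

$$
\mathbb E[\text{number of loops starting before }\tau]\le(1+\mathbb EQ^L_\tau/r)\,U(r). \tag{5}
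$$

It remains to prove that $U(r)\le4r^{1-\alpha}$ for $r\ge1$. For Steps 2 and 3, fix $r\ge1/\eta$, a starting visit $h$, and $L$. Let $E$ be the event that some visit occurs with $Q^L\in[r/3,2r/3)$. We bound the expected number of loops that start while $Q^L<r$.

*Step 2: the case $\mathbb P(E)\le1-\eta$.* Loops starting while $Q^L<r/3$ contribute at most $U(r/3)$. Restart the count at the first visit with $Q^L\ge r/3$, if there is one. The remaining budget is at most $2r/3$ on $E$ and at most $r/3$ off $E$. The expected count is therefore at most

$$
(1+\eta)U(r/3)+(1-\eta)U(2r/3). \tag{6}
$$

*Step 3: the case $\mathbb P(E)>1-\eta$.* We find a matrix for which the first third of the window has much less quadratic variation.

Let $\tau$ be the earliest of the first visit with $Q^L\ge r/3$, the first time that $Q^L=2r/3$, and the final time. On $E$, the time $\tau$ is a visit. Put

$$
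A=L(a_\tau-a_h),\qquad B=L^{-\top}(b_\tau-b_h),\qquad Z=(A,B).
$$

Then $\mathbb EZ=0$, and $\mathbb E[A\cdot B]=0$ because the cross-variation vanishes.

Let $f_j(u)$ be the $2j$-th moment of the norm of the same displacement, taken at $\tau$ or when $Q^L$ reaches $u$, whichever comes first. The Hessian of $|z|^{2j}$ has operator norm $2j(2j-1)|z|^{2j-2}$. Itô's formula therefore gives $f_j(u)\le j(2j-1)\int_0^u f_{j-1}$, and so $f_j(u)\le(2j-1)!!\,u^j$. In particular,

$$
\mathbb E|Z|^{2m}\le(mr)^m. \tag{7}
$$

Take an independent copy $\tilde Z=(\tilde A,\tilde B)$, and set

$$
X=A\cdot\tilde B,\qquad Y=A\cdot B+\tilde A\cdot\tilde B .
$$

Both have mean zero, and $|X|+|Y|\le|Z|^2+|\tilde Z|^2$.

Let $F$ be the event that $E$ fails in at least one copy, so $\mathbb P(F)\le2\eta$. Off $F$, (L1) gives $X\le Y+1$. Taking the third visit equal to the first in (L1) also gives $A\cdot B\ge-1$ and $\tilde A\cdot\tilde B\ge-1$. Thus $X^+\le Y+2$ off $F$. By $\mathbb EY=0$, Hölder's inequality and (7),

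$$
\mathbb EX^+\le2+\mathbb E\big[(|X|+|Y|)\mathbf 1_F\big]\le2+2mr(2\eta)^{1-1/m}\le2+8m\eta r .
$$

Since $\eta r\ge1$, we obtain $\mathbb E|X|=2\,\mathbb EX^+\le20m\eta r$. Independence and (7) give $\mathbb E|X|^{2m}\le(mr)^{2m}$. Splitting at $|X|=2mr$ yields

$$
\mathbb EX^2\le2mr\,\mathbb E|X|+(2mr)^{2-2m}(mr)^{2m}\le41m^2\eta r^2. \tag{8}
$$

Let $\Sigma_A,\Sigma_B$ be the covariance matrices of $A,B$, so that $\mathbb EX^2=\operatorname{tr}(\Sigma_A\Sigma_B)$. For $c>0$, define the symmetric matrix $W=\sqrt{16n/r}\,(\Sigma_B+cI)^{1/2}$. Then $\mathbb E|W^{-1}B|^2\le r/16$. By (8) and $nm^2\eta\le2^{-14}$,

$$
\lim_{c\downarrow0}\mathbb E|WA|^2=\frac{16n}{r}\,\mathbb EX^2\le656\,nm^2\eta r<\frac r{16}.
$$

For small $c$, therefore, $\mathbb EQ^{WL}_\tau\le r/8$.

Every loop starting while $Q^L<r/3$ starts before $\tau$. By (5) with matrix $WL$ and window size $r/8$, these loops contribute at most $2U(r/8)$. Restarting for the remaining loops as in Step 2 bounds the expected count by

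$$
2U(r/8)+U(2r/3). \tag{9}
$$

*Step 4: induction.* For $1\le r\le1/\eta$, (4) gives $U(r)\le2r\le4r^{1-\alpha}$, because $\eta^{-\alpha}\le2$.

For $r>1/\eta$, the quantity $U(r)$ is at most the larger of (6) and (9), whose arguments lie in $[1,2r/3]$. Substituting the claimed bound into these two expressions gives at most $4r^{1-\alpha}$ times, respectively,

$$
3^\alpha(1-\eta/3)\qquad\text{and}\qquad 8^\alpha\cdot\tfrac{11}{12}.
$$

Both factors are below $1$, since $\alpha=\eta/4\le2^{-16}$. Induction over the intervals $[1,(3/2)^j/\eta]$ completes the proof. ∎

#### 2) Duration of equilibrium play

Let $T$ be the number of Blue's moves. For $\delta>0$ and any horizon, an optimal Blue strategy satisfies $\delta\,\mathbb ET\le1$ against every Red strategy. Forcing it to stop after $H$ moves adds at most $1$ to the cost, on an event of probability at most $1/(\delta H)$. Hence, for all states and priors,

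$$
0\le v_H^\delta-v^\delta\le\frac1{\delta H}. \tag{10}
$$

This is the Markov-inequality estimate underlying [1]. The next lemma improves $\delta\,\mathbb ET\le1$ to a bound that vanishes with $\delta$.

**Lemma 2.** *If $0<\delta\le1$ and $H\ge3R/\delta^2$, then every Nash equilibrium of $\mathsf G_{2H}^\delta$, from any state and priors, satisfies*

$$
\delta\,\mathbb ET\le33R^5\delta^{\alpha/3}.
$$

*Proof.* Discard types of prior probability zero, and put $\beta=1/(\delta H)\le\delta/(3R)$. We work on the tree of public histories of positive probability.

*The martingales.* Given a history $h$, the types are independent, with posteriors $x_h$ and $y_h$. Let $C_h$ be the cost paid so far. Let $\zeta_h(\theta)$ be the expected total cost given $h$ and Blue's type $\theta$, and define $\xi_h(\phi)$ likewise for Red's type $\phi$. Once a type has posterior zero, its coordinate keeps its last value.

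A type with positive posterior plays a best response from $h$ onward, so it is indifferent among the actions it uses. At Blue's turns, therefore, $\zeta$ and $y$ stay constant. By conditional independence, $x$ and $\xi$ make martingale steps there. At Red's turns the roles are reversed. Thus

$$
a_h=(x_h,\xi_h),\qquad b_h=(\zeta_h,-y_h)
$$

are martingales that move alternately. Moreover $a_h\cdot b_h=0$, since $x_h\cdot\zeta_h$ and $y_h\cdot\xi_h$ both equal the expected total cost given $h$.

*Labels.* Call a Blue turn *early* if fewer than $H$ moves have been made. Its *label* consists of the state and the supports of $x_h$ and $y_h$. Supports only shrink, so each play meets at most $R$ labels.

Let $h,h'$ be early turns with the same label and state $S$, and consider the game with priors $(x_{h'},y_h)$. Red's continuation strategy at $h$ guarantees at least $x_{h'}\cdot\zeta_h-C_h$, with the horizon remaining at $h$. Blue's continuation strategy at $h'$ guarantees at most $y_h\cdot\xi_{h'}-C_{h'}$, with the horizon remaining at $h'$. Both horizons are at least $H$, so (10) gives

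$$
x_{h'}\cdot\zeta_h-C_h-\beta\le v^\delta(S,x_{h'},y_h)\le y_h\cdot\xi_{h'}-C_{h'} .
$$

Consequently,

$$
a_{h'}\cdot b_h\le C_h-C_{h'}+\beta. \tag{11}
$$

Fix a label. Its *visits* are the early turns carrying it, and its *loops* are the pairs of consecutive visits at most $R$ rounds apart. We verify (L1) and (L2) for $\sqrt{R/\delta}\,(a,b)$.

*Condition (L1).* Before scaling, the left side of (L1) minus the two products on its right side equals

$$
a\cdot b'+a'\cdot b''+a''\cdot b .
$$

When (11) is applied to each term, the costs cancel. The sum is at most $3\beta\le\delta/R$, which becomes $1$ after scaling.

*Condition (L2).* For a loop from $h$ to $h'$, we have $C_{h'}-C_h\ge\delta$. Also $\Delta a_t\cdot b_t=0$ at every step, because $a\cdot b$ vanishes at every node and $b$ is constant when $a$ moves. By (11),

$$
\begin{aligned}
\frac\delta2&\le-(a_{h'}-a_h)\cdot b_h=\sum_t\Delta a_t\cdot(b_t-b_h)\\
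&\le\Big(\sum_t|L\Delta a_t|\Big)\Big(\sum_t|L^{-\top}\Delta b_t|\Big)
\le\frac R2\sum_t\big(|L\Delta a_t|^2+|L^{-\top}\Delta b_t|^2\big).
\end{aligned}
$$

The last inequality holds because each factor has at most $R$ nonzero terms. This is (L2) after scaling.

*Localization.* Let $L_0=\operatorname{diag}(\mathbf 1,y_0)$, where $y_0$ is Red's prior. Each coordinate of $a$ and $b$ has a fixed sign, so

$$
\Phi=\|L_0a\|_1+\|L_0^{-1}b\|_1
$$

is a nonnegative martingale, continuous after the interpolation above. Initially $\zeta\le\mathbf 1$ and $y_0\cdot\xi\le1$, since each Blue type may stop. Hence $\Phi_0\le n+2\le2n$.

Put $\Lambda=2n\delta^{-\alpha/3}$. Let $\tau$ be the first time that $\Phi=\Lambda$, or the final time if this never happens. The level $\Lambda$ is reached with probability at most $\delta^{\alpha/3}$.

Up to $\tau$, the vector $(L_0a,L_0^{-1}b)$ has norm at most $\Lambda$. Given a first visit of a label before $\tau$, the scaled process thus accumulates expected quadratic variation at most $\Lambda^2R/\delta$ until $\tau$. Apply Lemma 1 to each label. Since a play meets at most $R$ labels, the total number $N_{\mathrm{loop}}$ of loops starting before $\tau$ satisfies

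$$
\mathbb EN_{\mathrm{loop}}\le8R(\Lambda^2R/\delta)^{1-\alpha}\le32n^2R^2\delta^{\alpha/3-1}.
$$

*Counting moves.* Any $R+1$ consecutive early turns contain a loop. Hence at most $R(1+N_{\mathrm{loop}})$ early turns occur before $\tau$.

A further Blue turn occurs only if $\Phi$ reaches $\Lambda$ or $T\ge H$, which has probability at most $\delta^{\alpha/3}+\beta$. From the first such turn, the expected remaining cost is at most $1$, so at most $1/\delta$ moves remain in expectation. Using $2\le n\le R$,

$$
\delta\,\mathbb ET\le\delta R+32n^2R^3\delta^{\alpha/3}+\delta^{\alpha/3}+\beta\le33R^5\delta^{\alpha/3}. \qquad∎
$$

#### 3) Removing the surcharge

Fix $0<\delta_1<\delta\le1$ and $H\ge3R/\delta_1^2$. The function $f(u)=v^u_{2H}$ is Lipschitz. We bound its derivative on $[\delta_1,\delta]$ by the marginal-value argument of Mills [16].

At a point $u$ of differentiability, let $\sigma$ be an optimal mixed strategy for Blue. Take $u_j\downarrow u$ and optimal mixed strategies $\pi_j$ for Red at $u_j$. Along a subsequence, $\pi_j$ converges to a strategy $\pi$ that is optimal at $u$. Evaluating both games at $(\sigma,\pi_j)$ gives

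$$
f(u_j)\le f(u)+(u_j-u)\,\mathbb E_{\sigma,\pi_j}T .
$$

Therefore $f'(u)\le\mathbb E_{\sigma,\pi}T\le33R^5u^{\alpha/3-1}$ by Lemma 2.

Integrate over $[\delta_1,\delta]$, let $H\to\infty$, and then let $\delta_1\to0$. We have $v^{\delta_1}\to v$, because $v\le v^{\delta_1}\le v_H+\delta_1H$ for every $H$. This yields

$$
v^\delta-v\le\frac{99R^5}{\alpha}\,\delta^{\alpha/3}.
$$

Choose $\delta=(\alpha\epsilon/(200R^5))^{3/\alpha}$, so that the right side is at most $\epsilon/2$. By (1), $H(\epsilon)\ge2/(\delta\epsilon)$. For every $H\ge H(\epsilon)$, (10) now gives

$$
v\le v_H\le v_H^\delta\le v^\delta+\frac1{\delta H}\le v+\epsilon. \qquad∎
$$

### C. Proof of Theorem 2

Write $v$ and $v_H$ for the values at $(S_0,\rho^{\mathsf b},\rho^{\mathsf r})$. An optimal strategy in a truncated game defines a valid promise. By Proposition 1(b), step 3 therefore attains each player's value of its truncated game to within $\epsilon_0$.

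*Blue's guarantee.* By Proposition 1(a) and Theorem 1, Blue's controller pays at most $v_{H_0}+\epsilon_0\le v+2\epsilon_0$ in $\mathsf G_{H_0}$. In the full game, switching to the default strategy costs at most $\bar d_\theta(p)\le1$. This is no more than the stop or capped edge that it replaces. Reaching the goal earlier can only lower the cost. Thus $J(\gamma^{\mathsf r},\gamma^{\mathsf b*})\le v+\epsilon/4$ for every $\gamma^{\mathsf r}$.

*Feasibility of step 5.* At the end of epoch $e$, Red's entry $(\mu,z)$ is valid in $\mathsf G_{H_e}$ from the current state. By (2) and Theorem 1, the promise $(\mu,z-\epsilon_e\mathbf 1)$ is valid for every horizon. Proposition 1(b) then supplies the required combination, which is found by linear programming.

*Red's guarantee.* Fix Blue's type $\theta$ and strategy, and let $T$ be the number of moves until it reaches its goal. We may assume that $T<\infty$ almost surely, since otherwise the cost is infinite. Let Red complete the final round, which has no effect on the cost.

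Write $C_t$ and $z_t$ for the cost and Red's promise vector after $t$ rounds. Since Blue may stop in the truncated game, validity implies $z_t(\theta)\le\bar d_\theta(p)$ at the current node $p$. Hence $z_t(\theta)\le1$ always, and $z_T(\theta)\le0$.

True edge costs are at least the capped ones. Proposition 1(a) and step 5 give

$$
\mathbb EC_T+\mathbb P(T>t)\ge\mathbb E\big[C_{T\wedge t}+z_{T\wedge t}(\theta)\big]\ge\mathbb Ez_0(\theta)-\sum_{e\ge0}(\epsilon_e+\epsilon_{e+1}).
$$

The sum equals $3\epsilon_0$, and $\rho^{\mathsf b}\cdot\mathbb Ez_0\ge v-\epsilon_0$. Letting $t\to\infty$ and averaging over $\theta$ yields $J(\gamma^{\mathsf r*},\gamma^{\mathsf b})\ge v-4\epsilon_0=v-\epsilon/2$.

As $\epsilon$ is arbitrary, the game has value $V=v$. The two guarantees imply the $\epsilon$-NE property, and Red's objective in step 3 lies within $\epsilon_0$ of $V$.

*Running time.* By (1) and Proposition 1(c), the tables of epoch $e$ take time $(R/\epsilon_e)^{O(n^2\log^2n)}$ times a polynomial in the input length. Under $\gamma^{\mathsf b*}$, play lasts at most $H_0+N<H_0+H_1$ rounds, so only epochs $0$ and $1$ occur. This proves (3).

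In general, if round $t$ belongs to epoch $e\ge1$, then $t\ge H_{e-1}\ge1/\epsilon_{e-1}$, so $1/\epsilon_e\le2t$. Behavioral action probabilities are obtained by propagating the conditional law of the current entry, given the player's type and the public history. This takes time polynomial in $t$ and the size of the tables. ∎

### D. Proof of Proposition 2

Consider a system of linear equations modulo $2$, each in exactly three variables, and let OPT be the largest fraction that can be satisfied simultaneously. Håstad [17] proved that it is NP-hard to distinguish $\mathrm{OPT}\ge0.99$ from $\mathrm{OPT}\le0.51$.

Number the variables $1,\dots,\ell$, where variables $1$ and $2$ are dummies occurring in no equation. The terrain has nodes $(i,c)\in[\ell]\times\{0,1\}$ and a goal $g$. Each $(i,c)$ has an edge to $g$ and, if $i<\ell$, edges to $(i+1,0)$ and $(i+1,1)$. Blue starts at $(1,0)$. A *pattern* is an equation together with an assignment to its three variables.

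*Red has many types.* Red's type is a uniformly random violating pattern. There is one terrain graph $G^{(i,c)}$ for each node $(i,c)$, in which the edge $(i,c)\to g$ costs $1$ and all other edges are free. Play starts in $G^{(1,0)}$. A type may enter $G^{(i,c)}$ unless its pattern gives variable $i$ the value $1-c$.

Blue can follow an optimal assignment and exit when Red first fails to match its node, or at the last layer. It pays $1$ only if Red's pattern agrees with that assignment.

Conversely, let Red match whenever it can. For a pure Blue strategy, the play in which Red always matches defines a partial assignment. Extend it arbitrarily. Blue pays $1$ against every pattern that agrees with the extension. Hence $V=(1-\mathrm{OPT})/4$.

*Blue has many types.* Blue's type is a uniformly random satisfying pattern. Its goals are $g$ and the three nodes that contradict the pattern. Red switches freely between two graphs $G^0,G^1$. In $G^c$, edges into nodes $(\cdot,c)$ are free and all other edges cost $1$.

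If Red announces an optimal assignment through its choices, every type agreeing with that assignment pays at least $1$. Conversely, let Blue follow the free edges and exit at the last layer. Each pure Red strategy then produces a single assignment, and only types agreeing with it pay anything, each paying $1$. Hence $V=\mathrm{OPT}/4$.

In both constructions $D=1$, and the two cases differ in value by at least $0.12>2/20$. Every play has at most $\ell$ moves. Adding $1/(1000\ell)$ to every weight therefore changes $V$ and $D$ by at most $0.001$, which preserves the separation. ∎
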